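# Self-Normalized Inductive Matrix Completion: Log-Free Guarantees for Arbitrary Features under Two Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study inductive matrix completion (IMC) with arbitrary fixed features and independent heavy-tailed, possibly asymmetric noise. The error in this problem is governed by the sampled noise matrix multiplied on both sides by the features. This product generally has no independent entries, rows or columns. We determine its mean squared spectral norm up to absolute constants, for all features and all independent centered entries of equal variance. Up to constants, this extends both Seginer's theorem and Chevet's Gaussian bound for the spectral norm.

The result follows from a dimension-free self-normalized inequality for sums of independent rank-one matrices. The inequality needs only two moments, and a weak variance parameter replaces the usual logarithm of the dimension. We prove it by tracking the zeros of expected characteristic polynomials as random signs are revealed.

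The inequality yields a polynomial-time estimator with root mean squared Frobenius error $O(s\sqrt{rn/p})$. Here $r$ is the rank, $n$ the number of features, $p$ the Bernoulli sampling probability, and $s^2$ a known bound on the second moments of the observations, signal included. No assumption on incoherence, conditioning or sample size is needed. For balanced one-hot features the rate is minimax optimal once $rn$ entries are observed on average.

## 1 Introduction

Inductive matrix completion fills in a partly observed table using attributes of its rows and columns [Jain and Dhillon, 2013; Xu et al., 2013]. The target is modelled as $L^*=X_LM^*X_R^\top$ with known feature matrices. Only a small low-rank core must be learned, and predictions extend to new users and items.

Under noise, one random matrix controls the accuracy of IMC. If $\Xi$ is the noise and $\Omega$ is the observed set, the negative gradient of the squared loss at the truth is the *projected noise*
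$$W=p^{-1}X_L^\top\mathcal P_\Omega(\Xi)X_R. \tag{1}$$
The main guarantee of Yang and Ma [2026], for example, is stated directly in terms of $\|W\|$.

Without features, $W$ has independent entries. If they are identically distributed, its norm is comparable to the length of its longest row or column [Seginer, 2000]. This explains what goes wrong under sparse sampling or heavy tails, and it suggests trimming the long rows. With features on both sides, independence is lost and no basis is preferred, so it is not even clear what a long row should mean.

Zhou, Dong and Kong [2026] identify this coupling as a central obstacle to robust IMC. They combine entrywise clipping with the Huber loss and aim at the rate $\sigma\sqrt{rn/p}$ under two moments. The bound they derive has an extra factor $\sqrt{\log d}$, assumes incoherence, and suppresses the condition number. The logarithm is not just a matter of analysis: Section 4 shows that clipping followed by an SVD can lose an unbounded factor.

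Three questions remain. **(i)** How large is the projected noise, for general features and noise laws? **(ii)** What replaces row trimming when there are features? **(iii)** Can an efficient estimator attain a rate of order $\sqrt{rn/p}$, without logarithms, from two moments alone?

**Table 1: Comparison of theoretical guarantees.** Here $N$ is the expected sample size, $\mu_0,\mu_1$ are incoherence parameters, $\kappa$ is the condition number, and $s^2=\sigma^2+\|L^*\|_\infty^2$. The first two bounds scale with $\sigma$, so under their assumptions they are smaller at very low noise.

| Method | Features | Noise | Frobenius error | Further conditions |
|---|---|---|---|---|
| Yang and Ma [2026] | incoherent | sub-Gaussian | $\sigma\kappa^{3/2}\sqrt{\mu_1rn\log d/p}$ | $N\gtrsim\kappa^2\mu_0^2\mu_1r^2n\log d$, strong signal |
| Zhou et al. [2026], as derived there | incoherent | two moments | $\sigma\sqrt{rn\log d/p}$, $\kappa$ omitted | $N\gtrsim\mu_1^2rn\log d$, accurate start |
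| Liu and Weng [2024], square case | none | two moments, symmetric | $s\sqrt{rn/p}$ | $N\gtrsim n\log^4n$ |
| **This paper** | **arbitrary** | **two moments** | $s\sqrt{rn/p}$ | $s$ known |

### 1.1 Our Contributions

**(i)** We prove a self-normalized concentration inequality for sums of independent rank-one matrices with finite second moments (Theorem 3.4). It has no dimensional factor, and the summands need not be bounded, symmetric or identically distributed.

**(ii)** We obtain a two-sided formula for the mean squared norm of the projected noise, for arbitrary features and independent centered entries of equal variance (Theorem 3.6). The role of the longest row is played by the top eigenvalue of a noise-weighted feature covariance. For features with rows of equal length, a first-moment version covers i.i.d. noise of infinite variance.

**(iii)** We give an algorithm that normalizes by this covariance. Under Bernoulli sampling and a known second-moment bound $s^2$, it attains error $O(s\sqrt{rn/p})$ for all features, with an oracle inequality under misspecification (Theorem 3.7 and Corollary 3.8).

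**(iv)** We prove a matching lower bound for balanced one-hot features. We also show that for incoherent features and $q>2$ moments, the raw projected noise is uniformly of Gaussian size exactly when $N\gtrsim n^{q/(q-2)}$ (Section 4).

### 1.2 Related Work

Noiseless IMC was analyzed through convex programming [Xu et al., 2013] and factorization [Jain and Dhillon, 2013; Zhang et al., 2018]. The closest noisy results are those in Table 1.

Without features, Keshavan et al. [2010] obtained log-free rates by trimming, building on Feige and Ofek [2005]. Minsker [2018] treated two moments at the cost of a logarithm. Wang and Fan [2025] studied Huber gradient descent for incoherent matrices with a strong signal. Liu and Weng [2024], who sample with replacement, remove the logarithm under two moments if the noise is symmetric or the aspect ratio is at least $\log^4 d$. Otherwise they need more than two moments.

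For Gaussian $\Xi$, the norm of $X_L^\top\Xi X_R$ is given by Chevet's inequality [Chevet, 1978]. Seginer [2000] and Latała [2005] treat heavy tails when both feature matrices are identities. Vershynin [2011] allows one deterministic factor under $4+\varepsilon$ moments. In that setting the columns of the product are still independent.

General matrix inequalities, including self-normalized ones, carry a dimensional factor [Tropp, 2015; Howard et al., 2020]. Bounds based on free probability [Bandeira et al., 2023; Brailovskaya and van Handel, 2024] remove it from the leading term. Their error terms are negligible when the summands are polylogarithmically smaller than the sum, which two moments do not ensure. For adjacency matrices, our inequality resembles the concentration of regularized Laplacians [Le et al., 2017] and positivity of the Bethe Hessian [Saade et al., 2014].

Our proof builds on two ideas from earlier work. The first is the use of stable polynomials and barriers [Heilmann and Lieb, 1972; Marcus et al., 2015; Kyng et al., 2020]. In discrepancy theory, that method shows that *some* choice of signs is good. The second is the use of characteristic polynomials to control outlying eigenvalues [Bordenave et al., 2022]. In particular, Mohanty and Rajaraman [2025] apply Jensen's formula to a nonbacktracking determinant and obtain a Seginer-type bound for Wigner matrices. Their moment computation counts subgraphs. We instead apply Jensen's formula to *conditional* expected characteristic polynomials, which handles arbitrary features and shows that *typical* signs are good.

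### 1.3 Notation

We write $|v|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_\infty$ for the spectral, Frobenius and entrywise maximum norms. The symbol $\preceq$ is the semidefinite order, and $\lambda_{\max}^+=\max(\lambda_{\max},0)$. The dilation of $Z$ is
$$\mathcal H(Z)=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix},\qquad\text{so that }\lambda_{\max}(\mathcal H(Z))=\|Z\|.$$
We set $d=\max(d_1,d_2)$, $n=\max(n_1,n_2)$ and $N=pd_1d_2$. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants. The variables $\epsilon,\epsilon_k$ are independent uniform signs.

## 2 Problem Formalization and Algorithm

Let $X_L\in\mathbb R^{d_1\times n_1}$ and $X_R\in\mathbb R^{d_2\times n_2}$ have rows $a_i^\top$ and $b_j^\top$. For estimation only their column spaces matter, so we take their columns to be orthonormal. We observe
$$Y_{ij}=L^*_{ij}+\xi_{ij},\qquad(i,j)\in\Omega.$$
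The target $L^*$ may be any matrix. Put
$$M^*=X_L^\top L^*X_R,\qquad \beta_r=\min_{\operatorname{rank}M\le r}\|L^*-X_LMX_R^\top\|_F .$$
The usual IMC model is the case $\beta_r=0$.

The algorithm has two phases. The first splits the data into batches of geometrically increasing size and finds the feature directions in which each batch has excessive energy. The second takes projected gradient steps that are damped in those directions. The bias caused by damping is corrected by later batches.

---
**Algorithm 1** Self-Normalized Gradient Descent for IMC

**Input:** $\mathcal P_\Omega(Y),X_L,X_R,r,p,s,T$.

**Phase 1: Normalization.** Independently assign each observed entry to batch $\Omega_\ell$ with probability $2^{\ell-T-1}$, for $\ell=1,\dots,T$, and discard it otherwise. Put $p_\ell=2^{\ell-T-1}p$ and $t_\ell^2=s^2n/p_\ell$. With sums over $(i,j)\in\Omega_\ell$, compute
$$G_\ell=\frac1{p_\ell}\sum Y_{ij}a_ib_j^\top,\quad S_{L,\ell}=\frac1{p_\ell^2}\sum Y_{ij}^2|b_j|^2a_ia_i^\top,\quad S_{R,\ell}=\frac1{p_\ell^2}\sum Y_{ij}^2|a_i|^2b_jb_j^\top,$$
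$$Q_{L,\ell}=\Big(I+\frac{S_{L,\ell}}{64t_\ell^2}\Big)^{-1/2},\qquad Q_{R,\ell}=\Big(I+\frac{S_{R,\ell}}{64t_\ell^2}\Big)^{-1/2}.$$

**Phase 2: Descent.** Set $M_0=0$. For $\ell=1,\dots,T$, let $M_\ell$ be a best rank-$r$ approximation of
$$M_{\ell-1}+Q_{L,\ell}(G_\ell-M_{\ell-1})Q_{R,\ell}.$$

**Output:** $\widehat L=X_LM_TX_R^\top$.

---

The projection step is that of Jain et al. [2010]. The two-sided preconditioner is similar in form to Shampoo [Gupta et al., 2018].

## 3 Theoretical Analysis

The estimation results use two assumptions.

**Assumption 3.1** (Bernoulli sampling). Each entry belongs to $\Omega$ with known probability $p\in(0,1]$, independently of the other entries and of the noise.

**Assumption 3.2** (Two moments). The $\xi_{ij}$ are independent and centered, and $(L^*_{ij})^2+\mathbb E\xi_{ij}^2\le s^2$ for a known $s>0$.

The main inequality holds in a more general setting.

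**Definition 3.3** (Variance parameters). Let $Z_1,\dots,Z_K$ be independent real $n_1\times n_2$ random matrices of rank at most one, with $\mathbb E\|Z_k\|^2<\infty$. Define
$$W=\sum_kZ_k,\qquad S=\sum_k\mathcal H(Z_k)^2,\qquad \nu^2=\sup_{\|\Gamma\|\le1}\sum_k\mathbb E\langle\Gamma,Z_k\rangle^2 .$$
The random matrix $S$ is block diagonal, with blocks $S_L=\sum Z_kZ_k^\top$ and $S_R=\sum Z_k^\top Z_k$.

**Theorem 3.4** (Self-Normalized Concentration). *In the setting of Definition 3.3, let $t>0$ satisfy $t^2\ge\max(\nu^2,\|\mathbb ES\|)$. For every $u\ge0$, with probability at least $1-e^{-u}$,*
$$\mathcal H(W-\mathbb EW)\preceq C(1+u)\,t\,I+\frac St. \tag{2}$$
*Moreover,*
$$\mathbb E\|W-\mathbb EW\|^2\le C\big(\nu^2+\mathbb E\|S\|\big). \tag{3}$$

The usual matrix exponential argument would put $\log(n_1+n_2)+u$ in place of $1+u$. In IMC, the parameter $\nu$ costs nothing. Indeed, if $Z_{ij}=\xi_{ij}a_ib_j^\top$ and $\mathbb E\xi_{ij}^2\le\sigma^2$, then for any features
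$$\nu^2\le\sigma^2\sup_{\|\Gamma\|\le1}\|X_L\Gamma X_R^\top\|_F^2\le\sigma^2\chi^2,\qquad\|\mathbb ES\|\le\sigma^2\chi^2, \tag{4}$$
where
$$\chi=\max\big(\|X_L\|\|X_R\|_F,\ \|X_L\|_F\|X_R\|\big).$$
For orthonormal features, $\chi=\sqrt n$.

*Remark 3.5.* Both the parameter $\nu$ and the rank restriction are needed.

- Place $k=\lfloor\log_2n\rfloor$ independent signs on each of $n$ diagonal positions. Then $S=kI$, while $\|W\|=k$ with constant probability. So $\nu$ cannot be dropped.
- Let each $Z_k$ be a uniformly random translation of $\mathbb Z_2^j$, multiplied by an independent random diagonal sign matrix. Then $S=KI$ and $\nu^2=K$. As $j\to\infty$, with probability tending to one, all signs are positive on some coset of the subgroup generated by the translations. In that case $\|W\|=K$.

**Theorem 3.6** (Size of the Projected Noise). *Let $X_L,X_R$ be arbitrary real matrices, not necessarily orthonormal, and let $\Xi$ have independent centered entries. Put $W=X_L^\top\Xi X_R$ and*
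$$S_L=\sum_{i,j}\xi_{ij}^2|b_j|^2a_ia_i^\top,\qquad S_R=\sum_{i,j}\xi_{ij}^2|a_i|^2b_jb_j^\top.$$

*(a) If the entries have a common finite variance, then*
$$\mathbb E\|W\|^2\asymp\mathbb E\|S_L\|+\mathbb E\|S_R\|.$$

*(b) If the entries are i.i.d. and integrable, all $|a_i|$ are equal, and all $|b_j|$ are equal, then*
$$\mathbb E\|W\|\asymp\mathbb E\|S_L\|^{1/2}+\mathbb E\|S_R\|^{1/2}.$$

*(c) If the variances are at most $\sigma^2$, then for every $q\ge2$,*
$$(\mathbb E\|W\|^2)^{1/2}\le C\sigma\chi+C\sqrt q\Big(\sum_{i,j}\mathbb E|\xi_{ij}|^q|a_i|^q|b_j|^q\Big)^{1/q}.$$

Sampling is covered by replacing $\xi_{ij}$ with $p^{-1}\mathbf 1_{\{(i,j)\in\Omega\}}\xi_{ij}$. For identity features, part (b) is Seginer's theorem. Since $\sum_i|a_i|^4\le\|X_L\|^2\|X_L\|_F^2$, and likewise for $X_R$, part (c) gives Chevet's bound $\mathbb E\|W\|\le C\chi$ whenever $\mathbb E\xi_{ij}^4\le1$.

**Theorem 3.7** (Global Linear Convergence). *Under Assumptions 3.1 and 3.2, the errors $e_\ell=(\mathbb E\|M_\ell-M^*\|_F^2)^{1/2}$ of Algorithm 1 satisfy*
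$$e_\ell\le\tfrac12e_{\ell-1}+3\beta_r+Cs\sqrt{rn/p_\ell},\qquad \ell=1,\dots,T.$$

**Corollary 3.8** (Log-Free Estimation Error). *Under Assumptions 3.1 and 3.2, for $T\ge\log_2(2d)$,*
$$\big(\mathbb E\|\widehat L-L^*\|_F^2\big)^{1/2}\le7\beta_r+Cs\sqrt{\frac{rn}p}.$$

In a well-specified model, the mean squared error per entry is therefore $O(s^2rn/N)$, whatever the features and the ambient dimensions.

**Computational Complexity.** Each $S_{L,\ell}$ has the form $X_L^\top\operatorname{diag}(\cdot)X_L$, and similarly for $S_{R,\ell}$. Count an $n\times n$ spectral decomposition as $O(n^3)$ operations. With $T=\lceil\log_2(2d)\rceil$, Algorithm 1 then takes $O(|\Omega|n+dn^2\log(2d))$ operations.

**Proof Sketch.** Attach random signs to the summands and set $D=tI+2S/t$. **First**, a barrier argument shows that the sign average of $\det(\zeta D-\sum\epsilon_k\mathcal H(Z_k))$ has all its zeros in $(-1,1)$. **Second**, we reveal the signs in random order and measure the zeros that leave $[-1,1]$ by a logarithmic potential. Revealing $\epsilon_k$ raises the expected potential by at most a weighted integral of $|\langle\Gamma,Z_k\rangle|^2$, where $\Gamma$ is a resolvent-like matrix independent of $Z_k$. **Finally**, stability bounds the spectral norm of $\Gamma$. The increments therefore sum to $O(\nu^2/t^2)$, in every dimension.

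## 4 Sharpness Examples

We test the results on three explicit families. Call the features *balanced one-hot* if $d_1=d_2=d$, $n_1=n_2=n$, and $X_L=X_R$ is the normalized indicator matrix of a partition into $n$ equal groups.

**Proposition 4.1** (Minimax lower bound). *Take balanced one-hot features, $r\le n$ and $N\ge rn$. For every estimator there is a model satisfying Assumptions 3.1 and 3.2, with $\beta_r=0$ and Gaussian noise, such that*
$$\mathbb E\|\widehat L-L^*\|_F^2\ge\frac{s^2rn}{32p}.$$
*If also $N\le n^2/2$, the same bound holds for a model with no noise.*

Thus the signal cannot be removed from $s$ without assumptions on its singular vectors, even for perfectly incoherent features.

**Proposition 4.2** (When the raw noise is harmless). *Let $W$ be as in (1), under Assumption 3.1, with independent centered noise of variance at most $\sigma^2$. Suppose $\mathbb E|\xi_{ij}|^q\le\sigma_q^q$ for some $q\ge2$, and $|a_i|^2\le\mu_1n/d_1$, $|b_j|^2\le\mu_1n/d_2$. Then*
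$$(\mathbb E\|W\|^2)^{1/2}\le C\sqrt{n/p}\,\Big[\sigma+\sigma_q\sqrt{qn}\,(\mu_1^2/N)^{1/2-1/q}\Big].$$
*Conversely, if $n_1=n_2$, $\mu_1=1$ and $N\ge1$, there is a noise law with $\sigma_q=1$ for which $\|W\|\ge\sqrt{n/p}\cdot\sqrt n\,N^{1/q-1/2}$ with probability at least $0.3$.*

For fixed $q>2$, the threshold for Gaussian-sized noise is $N\asymp n^{q/(q-2)}$, with constants depending on $q$. For $q=2$, the noise can be inflated by $\sqrt n$ at every sample size. In particular, the bound on the untruncated projected noise used in Appendix D.2 of Zhou et al. [2026] does not follow from two moments alone.

**Proposition 4.3** (Clipping loses an unbounded factor). *Let $\psi_\tau(x)=\operatorname{sign}(x)\min(|x|,\tau)$. For all large $n$ and every $\tau\ge1$, there is a centered law of variance one such that an $n\times n$ matrix $\Xi$ with i.i.d. entries of that law satisfies*
$$\mathbb E\|\psi_\tau(\Xi)\|\ge c\sqrt n\,(\log n/\log\log n)^{1/4}.$$

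The left side is the error of the clipped rank-one SVD for identity features, $p=1$ and $L^*=0$. Algorithm 1 has error $O(\sqrt n)$ on the same instances.

## 5 Conclusion

Heavy-tailed noise passes through side information in a simple way. For independent centered entries of equal variance, its mean squared norm is determined by two noise-weighted feature covariances. Normalizing by their observable counterparts gives a log-free estimator for arbitrary features under two moments.

**Limitations and Future Work.** Our absolute constants are large, and we report no numerical experiments. The estimator needs $s$, and its guarantee is in mean square. Its error scales with the signal as well as the noise, so it does not give exact recovery for noiseless incoherent targets. We do not treat dependent noise or adversarial corruption. Finding the sharp leading constant in (2) is a natural next problem.

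# Supplementary Materials

**Roadmap of the Appendix.** Appendix A fixes notation and lists the standard tools. Appendix B proves four deterministic lemmas. Appendices C and D prove Theorems 3.4 and 3.6. Appendix E analyzes the algorithm, and Appendix F proves the propositions of Section 4.

## A Notation and Technical Definitions

Let $\bar n=n_1+n_2$. If $Z$ has rank at most one and $h=\|Z\|$, write
$$H=\mathcal H(Z)=xy^\top+yx^\top,\qquad|x|^2=|y|^2=h.$$
Here $x$ is supported on the first $n_1$ coordinates and $y$ on the last $n_2$. Thus $x\perp y$ and $H^2=h(xx^\top+yy^\top)$. We abbreviate $H_k=\mathcal H(Z_k)$.

**Definition A.1** (Stability). Let $B$ be a random real symmetric $\bar n\times\bar n$ matrix taking finitely many values. For complex symmetric $M$, let $\Phi(M)=\mathbb E\det(M+B)$. We call $\Phi$ *stable* if $\Phi(M)\ne0$ whenever $\operatorname{Im}M\succ0$. Where $\Phi(M)\neq0$, set
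$$\Gamma_\Phi(M)=\mathbb E\operatorname{adj}(M+B)\,/\,\Phi(M).$$

The function $\Phi$ is affine along each rank-one direction, and
$$\Phi(M+wvv^\top)=\Phi(M)\big(1+w\,v^\top\Gamma_\Phi(M)v\big).$$
For any real vectors $x,y$, we may therefore define coefficients by
$$\Phi(M+\alpha_1xx^\top+\alpha_2yy^\top)=\Phi_0+\alpha_1\Phi_1+\alpha_2\Phi_2+\alpha_1\alpha_2\Phi_{12}.$$
With $H=xy^\top+yx^\top$ and $\epsilon=\pm1$,
$$\Phi(M+\alpha_1xx^\top+\alpha_2yy^\top-\epsilon H)=\Phi_0+\alpha_1\Phi_1+\alpha_2\Phi_2+(\alpha_1\alpha_2-1)\Phi_{12}-2\epsilon\,x^\top\mathbb E\operatorname{adj}(M+B)\,y. \tag{A.1}$$
To check this, suppose $M+B$ is invertible and set
$$A=\begin{pmatrix}\alpha_1&-\epsilon\\-\epsilon&\alpha_2\end{pmatrix},\qquad G=[x\ y]^\top(M+B)^{-1}[x\ y].$$
The update multiplies the determinant by $\det(I_2+AG)=1+\operatorname{tr}(AG)+\det A\det G$. Extend by continuity and average over $B$.

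**Standard tools.** We use the following facts.

- *Symmetrization and Khintchine–Kahane* [Ledoux and Talagrand, 1991]. For independent integrable $V_k$ in a normed space, $\mathbb E\|\sum(V_k-\mathbb EV_k)\|\le2\mathbb E\|\sum\epsilon_kV_k\|$. If the $V_k$ are centered, the $L^1$ norms of $\sum V_k$ and $\sum\epsilon_kV_k$ agree within a factor 2, as do their $L^2$ norms. For fixed $V_k$, the $L^1$ and $L^2$ norms of $\sum\epsilon_kV_k$ are comparable.
- *Efron–Stein* [Boucheron et al., 2013]. For a function $f$ of independent variables, $\operatorname{Var}f\le\sum_k\mathbb E(f-f_k')_+^2$, where $f'_k$ has the $k$-th variable resampled. Also $\operatorname{Var}f\le\sum_k\mathbb E(f-f_k)^2$ for any $f_k$ not depending on that variable.
- *Matrix Khintchine* [Tropp, 2015]. For fixed symmetric $m\times m$ matrices, $\mathbb E\|\sum\epsilon_kP_k\|\le\sqrt{2\log(2m)}\,\|\sum P_k^2\|^{1/2}$.

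## B Technical Lemmas

The first lemma collects standard properties of stable polynomials in the form we need.

**Lemma B.1** (Stability). *The determinant is stable. If $\Phi$ is stable, then:*

*(i) its translates by real symmetric matrices are stable, and so is $\bar\Phi(M)=\mathbb E_\epsilon\Phi(M-\epsilon H)$;*

*(ii) if $\operatorname{Im}M\succeq\theta I$ with $\theta>0$, the real and imaginary parts of $\Gamma_\Phi(M)$ have norm at most $1/\theta$;*

*(iii) for real $M$ and any real vectors $x,y$, we have $\Phi_1\Phi_2\ge\Phi_0\Phi_{12}$.*

*Proof.* If $\operatorname{Im}M\succ0$, then $\operatorname{Im}(v^*Mv)>0$ for $v\ne0$, so $M$ is invertible.

(i) The claim on translates is clear. Let $\operatorname{Im}M\succ0$. The polynomial
$$g(w)=\Phi\big(M+w(xx^\top+yy^\top)\big)=\Phi_0+w(\Phi_1+\Phi_2)+w^2\Phi_{12}$$
has all its zeros $w_i$ in the open lower half-plane. Hence $g'(1)/g(1)=\sum_i(1-w_i)^{-1}$ is zero or has negative imaginary part. By (A.1),
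$$\bar\Phi(M)=\Phi_0-\Phi_{12}=g(1)-g'(1)\ne0.$$

(ii) For a real unit vector $v$, stability gives $1+w\,v^\top\Gamma_\Phi(M)v\ne0$ when $|w|<\theta$. So $|v^\top\Gamma_\Phi(M)v|\le1/\theta$. The real and imaginary parts are symmetric, and the claim follows.

(iii) Suppose $\Phi_0\Phi_{12}>\Phi_1\Phi_2$. Take $\alpha_1=\mathrm i$ and $\alpha_2=-(\Phi_0+\mathrm i\Phi_1)/(\Phi_2+\mathrm i\Phi_{12})$. Then $\operatorname{Im}\alpha_2>0$ and $\Phi(M+\alpha_1xx^\top+\alpha_2yy^\top)=0$. By continuity, the same formula gives $\operatorname{Im}\alpha_2>0$ when $M$ is replaced by $M+\mathrm i\eta I$ for small $\eta>0$. This contradicts stability. □

**Lemma B.2** (Zeros of the Averaged Polynomial). *Fix matrices $Z_k$ of rank at most one and $t>0$. Let $D=tI+\frac2t\sum H_k^2$. All zeros of $P(\zeta)=\mathbb E_\epsilon\det(\zeta D-\sum\epsilon_kH_k)$ lie in $(-1,1)$.*

*Proof.* Call a stable $\Phi$ *good* if $\Phi(M)>0$ and $\Gamma_\Phi(M)\preceq I/t$ for all real $M\succeq tI$. The determinant is good. We show that if $\Phi$ is good, so is
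$$\widetilde\Phi(M)=\mathbb E_\epsilon\Phi\big(M+\tfrac2tH^2-\epsilon H\big).$$
It is stable by Lemma B.1(i).

Fix a real $M\succeq tI$ and a real vector $v$. Put $\alpha=2h/t$ and $g=v^\top\Gamma_\Phi(M)v$. Evaluate the coefficients $\Phi_0,\Phi_1,\Phi_2,\Phi_{12}$ at $M+wvv^\top$ for real $w$. Each is affine in $w$. With $\theta=w/(1+gw)$, we can therefore write
$$\frac{\Phi_1}{\Phi_0}=c_1-m_1\theta,\qquad\frac{\Phi_2}{\Phi_0}=c_2-m_2\theta,\qquad\frac{\Phi_{12}}{\Phi_0}=c_3-m_3\theta .$$

Since $\Phi(M+\alpha_1xx^\top+\alpha_2yy^\top)>0$ for all $\alpha_1,\alpha_2\ge0$, we have $c_1,c_2,c_3\ge0$. Goodness gives $c_1,c_2\le h/t=\alpha/2$. Lemma B.1(iii), applied to the pairs $(x,v)$ and $(y,v)$, gives $m_1,m_2\ge0$. Applied to $(x,y)$ at $M+wvv^\top$, it gives
$$m_1m_2\theta^2+(m_3-c_1m_2-c_2m_1)\theta+(c_1c_2-c_3)\ge0 .$$
As $w$ varies, $\theta$ takes all real values but at most one, so this holds on $\mathbb R$. Thus $c_3\le c_1c_2$, and the discriminant condition yields
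$$|m_3-c_1m_2-c_2m_1|\le2\sqrt{m_1m_2c_1c_2}\le c_1m_2+c_2m_1.$$
In particular, $0\le m_3\le\alpha(m_1+m_2)$. By (A.1),
$$\frac{\widetilde\Phi(M+wvv^\top)}{\Phi(M+wvv^\top)}=1+\big[\alpha(c_1+c_2)+(\alpha^2-1)c_3\big]-\theta\big[\alpha(m_1+m_2)+(\alpha^2-1)m_3\big].$$
Both brackets are nonnegative. Setting $w=0$ gives $\widetilde\Phi(M)>0$. Taking the logarithmic derivative at $w=0$ gives $v^\top\Gamma_{\widetilde\Phi}(M)v\le g\le|v|^2/t$. So $\widetilde\Phi$ is good.

Apply this step for $H_1,\dots,H_K$ and evaluate at $M=tI+(\zeta-1)D$. This shows $P(\zeta)>0$ for $\zeta\ge1$. Reversing all signs shows $P(-\zeta)=(-1)^{\bar n}P(\zeta)$. Finally, $P$ has real coefficients and, by stability, no zeros in the upper half-plane. Its zeros are therefore real. □

The next lemma provides a potential that ignores zeros in $[-1,1]$. The underlying measure puts very little mass near the real axis, where resolvent bounds deteriorate.

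**Lemma B.3** (Potential). *There is a probability measure $\omega$ on a bounded subset of the open upper half-plane, with $\int(\operatorname{Im}\zeta)^{-6}d\omega<\infty$, such that*
$$U(\lambda)=\int\log|1-\lambda/\zeta|\,d\omega(\zeta),\qquad\lambda\in\mathbb R,$$
*vanishes on $[-1,1]$, and is positive and increasing in $|\lambda|$ for $|\lambda|>1$.*

*Proof.* Let $\varphi$ have density $1/(\pi\cosh\varphi)$ on $\mathbb R$, and let $\omega$ be the law of
$$\zeta=\coth\frac{\varphi-\mathrm i\pi/2}{16}=\frac{\sinh(\varphi/8)+\mathrm i\sin(\pi/16)}{\cosh(\varphi/8)-\cos(\pi/16)}.$$
Then $\zeta$ is bounded, and $(\operatorname{Im}\zeta)^{-6}\le Ce^{3|\varphi|/4}$ is integrable.

The map $z\mapsto2\operatorname{artanh}z$ sends the unit disc onto the strip $|\operatorname{Im}|<\pi/2$. It sends the uniform measure on the circle to the law of $\varphi\pm\mathrm i\pi/2$, with a uniform sign. Hence $U(\lambda)$ is the circle average of $\log|g|$, where
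$$g(z)=1-\lambda\tanh\big(\tfrac18\operatorname{artanh}z\big).$$
This function is holomorphic in the disc and continuous on its closure, and $g(0)=1$. For $|\lambda|<1$ it has no zeros in the closed disc. For $|\lambda|>1$ it has the single simple zero $z_0=\tanh(8\operatorname{artanh}(1/\lambda))$.

Jensen's formula gives $U(\lambda)=0$ in the first case and $U(\lambda)=-\log|z_0|$ in the second. The values at $\pm1$ follow by dominated convergence, since $|1-\lambda/\zeta|\ge\operatorname{Im}\zeta/|\zeta|$. □

**Lemma B.4** (Revealing One Sign). *Let $\Phi$ be stable, let $D_0\succeq tI$ be real with $t>0$, and put $D=D_0+\frac2tH^2$. If $\eta=\operatorname{Im}\zeta>0$, then*
$$\mathbb E_\epsilon\log\left|\frac{\Phi(\zeta D-\epsilon H)}{\bar\Phi(\zeta D)}\right|\le\frac{2(4|\zeta|^2+1)^2}{\eta^4}\,\big|x^\top\Gamma_\Phi(\zeta D_0)\,y\big|^2 .$$

*Proof.* Assume $h>0$, since the other case is trivial. Use (A.1) at $M=\zeta D_0$, with $\alpha_1=\alpha_2=\alpha:=2\zeta h/t$. Put $\gamma=x^\top\Gamma_\Phi(\zeta D_0)y$ and $R=\Phi_0/\bar\Phi(\zeta D)$. The ratio in the lemma equals $1-2\epsilon R\gamma$. The left side is therefore
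$$\tfrac12\log|1-4R^2\gamma^2|\le2|R|^2|\gamma|^2.$$

To bound $R$, consider
$$f(w_1,w_2)=\frac{\bar\Phi(\zeta D+w_1xx^\top+w_2yy^\top)}{\bar\Phi(\zeta D)}=1+f_1w_1+f_2w_2+f_{12}w_1w_2 .$$
Put $\rho=\eta(t/h+2h/t)$. The matrix $xx^\top+yy^\top$ is $h$ times an orthogonal projection. So the argument of $\bar\Phi$ has positive definite imaginary part whenever $|w_1|,|w_2|<\rho$, and $f$ has no zeros there.

Restricting $f$ to the axes gives $|f_1|,|f_2|\le1/\rho$. Restricting it to the diagonal gives $|f_{12}|\le1/\rho^2$. By (A.1),
$$f_{12}=\frac{\Phi_{12}}{\bar\Phi(\zeta D)},\qquad f(-\alpha,-\alpha)=\frac{\Phi_0-\Phi_{12}}{\bar\Phi(\zeta D)},$$
so $R=f(-\alpha,-\alpha)+f_{12}$. Since $|\alpha|/\rho\le|\zeta|/\eta$ and $\rho\ge\eta$,
$$|R|\le(1+|\zeta|/\eta)^2+\eta^{-2}\le(4|\zeta|^2+1)/\eta^2 .\qquad\square$$

The bound on $R$ does not depend on $h$. This is why the summands need no truncation.

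## C Proof of Theorem 3.4

### C.1 Random Signs

In this subsection assume that $\mathbb P(Z_k=0)\ge\frac12$ for all $k$. We show that for every $t>0$, with $D=tI+2S/t$,
$$\mathbb P\Big(\sum_k\epsilon_kH_k\not\preceq2D\Big)\le C\nu^2/t^2. \tag{C.1}$$

For $J\subseteq[K]$, define
$$\Phi_J(M)=\mathbb E\Big[\det\Big(M-\sum_k\epsilon_kH_k\Big)\,\Big|\,Z_1,\dots,Z_K,\ (\epsilon_k)_{k\in J}\Big],\qquad P_J(\zeta)=\Phi_J(\zeta D).$$
By Lemma B.1, each $\Phi_J$ is stable. Hence $P_J$ has $\bar n$ real zeros $\lambda_i$, and its leading coefficient is $\det D$. Since $\pm H_k\preceq D$, the zeros lie in $[-K,K]$. Define the finite quantity
$$\Psi(J)=\mathbb E\sum_iU(\lambda_i)=\mathbb E\int\log\left|\frac{P_J(\zeta)}{\zeta^{\bar n}\det D}\right|d\omega(\zeta).$$
Lemmas B.2 and B.3 give $\Psi(\emptyset)=0$.

**One increment.** Fix $J$ and $k$. Let $\Gamma(\zeta)$ be the upper right $n_1\times n_2$ block of $\Gamma_{\Phi_J}(\zeta D)$. Let $\Phi_J^{(k)}$, $D^{(k)}$ and $\Gamma^{(k)}(\zeta)$ be the same objects computed with $Z_k$ replaced by zero. They are independent of $(Z_k,\epsilon_k)$. Also
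$$P_{J\cup\{k\}}(\zeta)=\Phi_J^{(k)}(\zeta D-\epsilon_kH_k),$$
and $P_{J\setminus\{k\}}$ is the average of this expression over $\epsilon_k$.

For a fixed complex matrix $A$, put $V_k(A)=\mathbb E|\langle A,Z_k\rangle|^2$. Lemma B.4 with $D_0=D^{(k)}$, together with independence, gives
$$\Psi(J\cup\{k\})-\Psi(J\setminus\{k\})\le C\int\frac{\mathbb EV_k(\Gamma^{(k)}(\zeta))}{(\operatorname{Im}\zeta)^4}\,d\omega(\zeta).$$

**Summing the increments.** The event $\{Z_k=0\}$ is independent of $\Gamma^{(k)}$, and $\Gamma^{(k)}=\Gamma$ on it. Therefore
$$\mathbb EV_k(\Gamma^{(k)})\le2\,\mathbb E\big[V_k(\Gamma^{(k)})\mathbf 1_{\{Z_k=0\}}\big]\le2\,\mathbb EV_k(\Gamma).$$
The matrix on the right no longer depends on $k$. By Lemma B.1(ii), its real and imaginary parts have norm at most $1/(t\operatorname{Im}\zeta)$. The definition of $\nu$ then gives
$$\sum_kV_k(\Gamma)\le\frac{2\nu^2}{t^2(\operatorname{Im}\zeta)^2}.$$
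By the integrability in Lemma B.3, for every $J$,
$$\sum_k\big[\Psi(J\cup\{k\})-\Psi(J\setminus\{k\})\big]\le C\nu^2/t^2. \tag{C.2}$$

**Interpolation.** Let $J_\vartheta$ contain each index independently with probability $\vartheta$. The derivative of $\mathbb E\Psi(J_\vartheta)$ in $\vartheta$ is the expectation of the left side of (C.2) at $J=J_\vartheta$. Integrating over $[0,1]$ gives $\Psi([K])\le C\nu^2/t^2$.

The zeros of $P_{[K]}$ are the eigenvalues of $D^{-1/2}(\sum\epsilon_kH_k)D^{-1/2}$. If one exceeds 2, then $\sum_iU(\lambda_i)\ge U(2)>0$. Markov's inequality proves (C.1).

### C.2 Expectation Bound

From now on, $t^2\ge\max(\nu^2,\|\mathbb ES\|)$. Apply (C.1) with $\lambda t$ in place of $t$, for $\lambda\ge4$. This gives
$$\mathbb P\Big(\lambda_{\max}\Big(\sum\epsilon_kH_k-S/t\Big)>2\lambda t\Big)\le C/\lambda^2.$$
Integrating over $\lambda$,
$$\mathbb E\lambda_{\max}^+\Big(\sum\epsilon_kH_k-S/t\Big)\le Ct. \tag{C.3}$$

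To remove the assumption $\mathbb P(Z_k=0)\ge\frac12$, take independent fair coins $\delta_k\in\{0,1\}$. The families $(\delta_kZ_k)$ and $((1-\delta_k)Z_k)$ both satisfy the assumption, with parameter at most $\nu$. Their matrices $S$ add up to the original one. Subadditivity of $\lambda^+_{\max}$ gives (C.3) in general.

Next, let primes denote an independent copy. Exchanging $H_k$ with $H_k'$ leaves $S+S'$ unchanged. Jensen's inequality therefore gives
$$\mathbb E\lambda_{\max}^+\Big(\sum(H_k-\mathbb EH_k)-\frac{S+\mathbb ES}t\Big)\le\mathbb E\lambda_{\max}^+\Big(\sum\epsilon_k(H_k-H_k')-\frac{S+S'}t\Big)\le Ct,$$
where the last step uses (C.3) twice. Define the independent centered matrices
$$A_k=H_k-\mathbb EH_k-(H_k^2-\mathbb EH_k^2)/t.$$
Since $\|\mathbb ES\|\le t^2$, we obtain
$$\mathbb E\lambda_{\max}^+\Big(\sum_kA_k\Big)\le C_1t. \tag{C.4}$$
The same bound holds for every subfamily, because the condition on $t$ is inherited.

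### C.3 Tail and Second Moment

We use a stopping-time argument in the style of Hoffmann-Jørgensen [1974]. We have $H_k-H_k^2/t\preceq(t/4)I$ and $\|\mathbb EH_k\|^2\le\|\mathbb EH_k^2\|\le t^2$. Hence $\lambda_{\max}(A_k)\le3t$.

For fixed $i$, the process $j\mapsto\lambda_{\max}^+(\sum_{i<k\le j}A_k)$ is a submartingale. By (C.4) and Doob's inequality, the probability that it ever exceeds $eC_1t$ is at most $1/e$.

Read the indices in order. Close a block as soon as the top eigenvalue of its sum exceeds $eC_1t$, and then start a new block. By independence, the probability of closing $j$ blocks is at most $e^{-j}$. Every block, including an unfinished one, has top eigenvalue at most $(eC_1+3)t$. With $j=\lfloor u\rfloor+1$, it follows that
$$\lambda_{\max}\Big(\sum A_k\Big)\le j(eC_1+3)t$$
with probability at least $1-e^{-u}$. Since $\mathcal H(W-\mathbb EW)-S/t\preceq\sum A_k$, this proves (2).

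For (3), take $t^2=\nu^2+\mathbb E\|S\|$, which we may assume is positive. Let $f=\|W-\mathbb EW\|$. By (C.4), $\mathbb Ef\le C_1t+\mathbb E\|S\|/t\le Ct$.

Let $v$ be a top unit eigenvector of $\mathcal H(W-\mathbb EW)$. Resampling $Z_k$ lowers $f$ by at most $v^\top(H_k-H_k')v$. Since $(v^\top Hv)^2\le v^\top H^2v$, the Efron–Stein inequality gives
$$\operatorname{Var}f\le2\mathbb E\|S\|+2\|\mathbb ES\|\le4t^2.$$
This proves (3). □

## D Proof of Theorem 3.6

Take $Z_{ij}=\xi_{ij}a_ib_j^\top$, so that $\|S\|=\max(\|S_L\|,\|S_R\|)$. We use a single index $k$ for the pair $(i,j)$.

**Part (a).** If the common variance is $\sigma^2$, then $\|\mathbb ES\|=\sigma^2\chi^2$. By (4), $\nu^2\le\mathbb E\|S\|$, so (3) gives the upper bound. For the lower bound, observe that
$$\mathbb E_\epsilon\Big\|\sum\epsilon_kH_k\Big\|^2\ge\Big\|\mathbb E_\epsilon\Big(\sum\epsilon_kH_k\Big)^2\Big\|=\|S\|, \tag{D.1}$$
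and apply symmetrization.

**Part (b).** The lower bound follows from (D.1), Khintchine–Kahane and symmetrization.

For the upper bound, rescale so that $|a_i|=|b_j|=1$. Let $m=\mathbb E\|S\|^{1/2}$, which we may assume is positive. It suffices to bound $\mathbb E\|\sum\epsilon_kZ_k\|$.

Since $\max_k|\xi_k|\le\|S\|^{1/2}$, no entry exceeds $2m$ in absolute value with probability at least $\frac12$. By independence,
$$\tfrac12\sum_k\mathbb E|\xi_k|\mathbf 1_{\{|\xi_k|>2m\}}\le\sum_k\mathbb E\big[|\xi_k|;\ k\text{ is the only index with }|\xi_k|>2m\big]\le m.$$
So the large entries contribute at most $2m$.

The remaining entries $\epsilon_k\xi_k\mathbf 1_{\{|\xi_k|\le2m\}}$ are i.i.d. and centered. Denote their dilations by $\widetilde H_k$, and let $\widetilde S=\sum\widetilde H_k^2\preceq S$. Put $f=\|\widetilde S\|^{1/2}$, and let $v$ be a top unit eigenvector of $\widetilde S$.

When $f>0$, deleting term $k$ lowers $f$ by at most $v^\top\widetilde H_k^2v/f$. The squares of these decrements sum to at most $4m^2$. Efron–Stein gives $\mathbb E\|\widetilde S\|\le m^2+4m^2$. Part (a) now bounds the contribution of the remaining entries by $Cm$.

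**Part (c).** Let $\rho^q=\sum_k\mathbb E\|Z_k\|^q$, and assume $0<\rho<\infty$. By (3) and (4), it suffices to show that
$$\mathbb E\|S\|\le2\|\mathbb ES\|+Cq\rho^2. \tag{D.2}$$

By symmetrization, $\mathbb E\|S-\mathbb ES\|\le2\mathbb E\|\sum\epsilon_kH_k^2\|$. The terms with $\|Z_k\|>\rho$ have total expected norm at most $\rho^2$. For $l\ge0$, let
$$I_l=\{k:2^{-l-1}\rho<\|Z_k\|\le2^{-l}\rho\},\qquad\text{so that }\mathbb E|I_l|\le2^{(l+1)q}.$$
The matrices $H_k^2$ with $k\in I_l$ act on a space of dimension at most $2|I_l|$, and $\sum_{I_l}H_k^4\preceq4^{-l}\rho^2S$. Apply matrix Khintchine conditionally, followed by Cauchy–Schwarz and Jensen:
$$\mathbb E\Big\|\sum_{k\in I_l}\epsilon_kH_k^2\Big\|\le2^{-l}\rho\sqrt{2\log(1+4\mathbb E|I_l|)}\,\sqrt{\mathbb E\|S\|}.$$
Summing over $l$ gives
$$\mathbb E\|S\|\le\|\mathbb ES\|+2\rho^2+C\sqrt q\,\rho\sqrt{\mathbb E\|S\|},$$
which implies (D.2). □

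## E Proofs of Theorem 3.7 and Corollary 3.8

Fix $\ell$ and drop it from $G,S,Q_L,Q_R,t$. Put $\Delta=M_{\ell-1}-M^*$. The matrix projected at step $\ell$ is $M^*+R+F$, where
$$R=\Delta-Q_L\Delta Q_R,\qquad F=Q_L(G-M^*)Q_R .$$

**The noise term.** Marginally, $\Omega_\ell$ is a Bernoulli sample of rate $p_\ell$. The matrices
$$Z_{ij}=p_\ell^{-1}\mathbf 1_{\{(i,j)\in\Omega_\ell\}}Y_{ij}a_ib_j^\top$$
are independent, their sum is $G$, and $\mathbb EG=M^*$. The bound (4) does not require centering, so it gives $\max(\nu^2,\|\mathbb ES\|)\le s^2n/p_\ell=t^2$.

By Theorem 3.4, the variable $\Lambda=\lambda_{\max}^+(\mathcal H(G-M^*)-S/t)$ satisfies $\mathbb E\Lambda^2\le Ct^2$. Moreover,
$$\mathcal H(G-M^*)\preceq(\Lambda+64t)\Big(I+\frac S{64t^2}\Big).$$
Multiplying on both sides by $\operatorname{diag}(Q_L,Q_R)$ gives $\|F\|\le\Lambda+64t$. Thus $(\mathbb E\|F\|^2)^{1/2}\le Ct$.

**The damping term.** Condition on the earlier batches and their values. This fixes $\Delta$. An unused entry lies in $\Omega_\ell$ with conditional probability
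$$\frac{p_\ell}{1-\sum_{j<\ell}p_j}\le2p_\ell,$$
and its value keeps its original law. So the conditional expectation of $S_L$ is at most $2t^2I$. Also
$$(I-Q_L)^2\preceq I-Q_L\preceq S_L/(128t^2).$$
Hence $\mathbb E\|(I-Q_L)\Delta\|_F^2\le e_{\ell-1}^2/64$, and the same bound holds for $\Delta(I-Q_R)$. Since
$$R=(I-Q_L)\Delta+Q_L\Delta(I-Q_R)$$
and $\|Q_L\|\le1$, we get $(\mathbb E\|R\|_F^2)^{1/2}\le e_{\ell-1}/4$.

**The projection.** Let $M'$ be a best rank-$r$ approximation of $M^*$. By orthogonality,
$$\beta_r^2=\|L^*-X_LM^*X_R^\top\|_F^2+\|M^*-M'\|_F^2 .$$
Optimality of $M_\ell$ gives
$$\|M_\ell-M'\|_F^2\le2\langle M^*-M'+R+F,\ M_\ell-M'\rangle.$$
The matrix $M_\ell-M'$ has rank at most $2r$. Consequently,
$$\|M_\ell-M^*\|_F\le3\beta_r+2\|R\|_F+2\sqrt{2r}\,\|F\|.$$
Taking $L^2$ norms proves Theorem 3.7.

**The corollary.** Unrolling the recursion gives
$$e_T\le2^{-T}\|M^*\|_F+6\beta_r+Cs\sqrt{rn/p}\,\sum_{j\ge0}2^{-j}2^{(j+1)/2}.$$
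The series converges. The first term is at most $s$, because $\|M^*\|_F\le sd$. Finally, $\|\widehat L-L^*\|_F\le\|M_T-M^*\|_F+\beta_r$. □

## F Proofs for Section 4

**Proof of Proposition 4.1.** We use the standard block construction, as in Koltchinskii et al. [2011]. Choose $k\ge1$ with $rk\le n$, and merge $rk$ row groups into $r$ bands of $k$ groups each. The bands and column groups define $rn$ cells, each with $m=kd^2/n^2$ entries. Give each cell an independent uniform value $\pm\gamma$, and set all other entries to zero. Then $\beta_r=0$.

Suppose that flipping one cell changes the law of the data by at most $\frac12$ in total variation. Any guess of that cell's sign then errs with probability at least $\frac14$. If the cell average of $\widehat L$ does not have the correct sign, the cell contributes at least $m\gamma^2$ to the squared error. The average risk is therefore at least $rnm\gamma^2/4$.

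For the Gaussian model, take $k=\lfloor n/r\rfloor$, so that $pm=kN/n^2\ge\frac12$. Take $\sigma^2=s^2/2$ and $\gamma^2=\sigma^2/(4pm)$. Then Assumption 3.2 holds. The Kullback–Leibler divergence for one flip is $2pm\gamma^2/\sigma^2=\frac12$, so Pinsker's inequality gives the required total variation bound. The risk is at least $s^2rn/(32p)$.

For the noiseless model, take $k=\lfloor n^2/(2N)\rfloor$ and $\gamma=s$. Then $k\ge1$, $rk\le n$ and $\frac14\le pm\le\frac12$. A flip is visible only if the cell is sampled, which has probability at most $\frac12$. The risk is at least $s^2rn/(16p)$. □

**Proof of Proposition 4.2.** Apply Theorem 3.6(c) to the entries $p^{-1}\mathbf 1_{\{(i,j)\in\Omega\}}\xi_{ij}$. Their variances are at most $\sigma^2/p$. We have $\sum_i|a_i|^q\le n(\mu_1n/d_1)^{q/2-1}$, and similarly for the $b_j$. The sum of $q$-th moments is thus at most
$$p^{1-q}\sigma_q^q\,n^2\Big(\frac{\mu_1^2n^2}{d_1d_2}\Big)^{q/2-1}=\Big(\frac{\sigma_qn}{\sqrt p}\Big)^q\Big(\frac{\mu_1^2}N\Big)^{q/2-1}.$$
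This proves the upper bound.

For the converse, the hypotheses force $|a_i|^2=n/d_1$ and $|b_j|^2=n/d_2$. Let $\xi_{ij}=\pm N^{1/q}$ with probability $1/(2N)$ each, and zero otherwise. With probability at least $1-1/e$, some nonzero entry is observed. Its summand in $W$ has norm $N^{1/q}n/\sqrt{pN}$. Whatever the other summands are, $\|W\|$ is at least this large for one of the two signs of that entry. The resulting probability is at least $(1-1/e)/2>0.3$. □

**Proof of Proposition 4.3.** Put $k=\lfloor\log n/(2\log\log n)\rfloor$ and $h=\sqrt n/k^{1/4}$.

Suppose first that $1\le\tau\le h$. Let $\xi=2\tau$ with probability $1/(1+4\tau^2)$, and $\xi=-1/(2\tau)$ otherwise. This law is centered with variance one, and
$$|\mathbb E\psi_\tau(\xi)|=\frac{\tau}{1+4\tau^2}\ge\frac1{5\tau}.$$
Hence $\mathbb E\|\psi_\tau(\Xi)\|\ge\|\mathbb E\psi_\tau(\Xi)\|\ge n/(5\tau)\ge\sqrt n\,k^{1/4}/5$.

Suppose now that $\tau>h$. Let $\xi=\pm h$ with probability $1/(2h^2)$ each, and zero otherwise. Clipping has no effect. The number of nonzero entries in a row is binomial with parameters $n$ and $\sqrt k/n$. For large $n$, it equals $k$ with probability at least
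$$k^{-k/2}e^{-2\sqrt k}\ge n^{-1/2}.$$
The rows are independent, so with probability tending to one some row has length $h\sqrt k=\sqrt n\,k^{1/4}$. □
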